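\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{(\mathcal P)}

\title{Arbitrary dynamics for the unforced Stokes--Cahn--Hilliard--Oono equations in suitable containers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Stokes--Cahn--Hilliard--Oono system with the quartic potential, constant coefficients, no-slip and no-flux walls, and no applied force. Fix any viscosity $\mu>0$, any capillary coefficient $\lambda>0$ and any Oono coefficient $0<\alpha<1/4$. We prove that every smooth flow on a closed manifold is reproduced on a locally attracting invariant manifold of the system, in a suitable smooth bounded domain in two or three dimensions. The reproduction holds up to a constant rescaling of time and an arbitrarily small $C^r$ error in the vector field. Only the domain is chosen; it depends on the flow and on the coefficients. In particular, there are domains with stable periodic orbits or chaotic attractors, in which the system has no strict Lyapunov functional. The same holds with the Navier--Stokes equations. The range of $\alpha$ is sharp: for $\alpha=0$ the energy is a Lyapunov functional, and for $\alpha\ge1/4$ the mixture relaxes to the uniform state in every domain.
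\end{abstract}

\section{Introduction}

This article concerns the long-time behaviour of a binary incompressible fluid left to itself in a smooth bounded domain $\Omega\subset\R^n$, $n=2,3$. The state equations, which we denote by $\cP$, are
\begin{subequations}\label{P}
\begin{align}
\partial_tv+\iota\,(v\cdot\nabla)v-\mu\Delta v+\nabla p&=-\lambda u\nabla w,\qquad \nabla\cdot v=0&&\text{in }(0,\infty)\times\Omega,\label{Pa}\\
\partial_tu+v\cdot\nabla u+\alpha u&=\Delta w&&\text{in }(0,\infty)\times\Omega,\label{Pb}\\
w&=-\Delta u+u^3-u&&\text{in }(0,\infty)\times\Omega,\label{Pc}\\
v=0,\qquad \nabla u\cdot\vec n&=\nabla w\cdot\vec n=0&&\text{on }(0,\infty)\times\partial\Omega.
\end{align}
\end{subequations}
Here $v$ is the velocity, $p$ the pressure, $u$ the order parameter and $w$ the chemical potential. The constants $\mu$ and $\lambda$ measure viscosity and capillarity. The switch $\iota\in\{0,1\}$ selects the Stokes or the Navier--Stokes equations. For $\iota=0$, $\cP$ is the state system of the optimal control problem of Kundu \cite{Kundu}, with the control set to zero.

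The term $\alpha u$ goes back to Oono and Puri \cite{OP}. It represents a long-range interaction or a chemical conversion between the two components. Each of the two mechanisms in $\cP$ is variational when taken alone. Without the fluid, \eqref{Pb}--\eqref{Pc} is, on functions of mean zero, a gradient flow of a nonlocal free energy. Without the Oono term, $\cP$ dissipates the sum of the kinetic and free energies. In the full system, however, the capillary force contains only the local part $w$ of the derivative of the nonlocal energy, and neither argument applies. One therefore asks whether the mixture must still come to equilibrium and, if not, what it can do instead. This is also the first thing one would like to know about a system that is to be controlled over a long time.

For $\alpha=0$, convergence to a single equilibrium was proved by Abels \cite{Abels} and by Gal and Grasselli \cite{GG}. Attractors for the Cahn--Hilliard--Oono equation were studied in \cite{Mir}. For the coupled system in two dimensions, Bosia, Grasselli and Miranville \cite{BGM} constructed exponential attractors; see \cite{MT} for singular potentials. These results bound the dimension of the long-time dynamics but do not describe it. In the physics literature, Datt, Bauermann, Budanur and J\"ulicher \cite{Datt} found persistent flows and spatiotemporal chaos in a Stokes--Cahn--Hilliard model with chemical reactions, using simulations and formal amplitude equations. To our knowledge, not even a periodic solution of $\cP$ had been rigorously constructed.

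We show that, when $0<\alpha<1/4$, the equations put no restriction on robust finite-dimensional dynamics. For any fixed $\mu,\lambda>0$, any smooth flow on a closed manifold can be approximated on an attracting invariant manifold of $\cP$ by choosing the container (Theorem~\ref{main}). The container depends on the flow and has many narrow openings. The resulting motion is slow and of small amplitude, and the attraction is local. For $\alpha=0$ and for $\alpha\ge1/4$ nothing of this kind occurs in any container (Theorem~\ref{decay}).

The realization of vector fields in parabolic equations was developed by Pol\'a\v cik \cite{Pol}, Dancer and Pol\'a\v cik \cite{DP} and Vakulenko \cite{Vak}. For ideal fluids, see Tao \cite{Tao} and Torres de Lizaur \cite{TdL}. In those works one may choose nonlinearities or coefficients, or a Riemannian manifold of high dimension. Here the equations, their constants and the space dimension are fixed in advance. We borrow three ideas. Weakly connected chambers reduce a parabolic system to coupled ordinary differential equations \cite{HV,Morita}. Graph-like domains allow one to prescribe part of a spectrum \cite{CdV}. Networks with arbitrary linear couplings can approximate arbitrary vector fields \cite{FN,Vak}.

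The difficulty is that openings between chambers produce only symmetric couplings, while the hydrodynamic effect may be arbitrarily weak. We overcome it with two chambers that have identical Neumann eigenfunctions but different resistance to flow. Coupled together, they form a non-gradient element, which a symmetric network can amplify.

The paper is organized as follows. Section~2 contains the energy identities and a centre manifold reduction that is uniform in the domain. Section~3 states the main theorem and proves it by studying, in turn, the chambers, the network and the container.

\section{Basic properties of $\cP$}

Let $O\subset\R^n$ be bounded and open, and write $\|\cdot\|$ for the $L^2$ norm. The spaces $\cH$ and $\cV=\cV(O)$ are the closures of the smooth, compactly supported, divergence-free fields in $L^2(O)^n$ and $H^1_0(O)^n$. We write $\mathbb P$ for the Leray projector, $A$ for the Stokes operator, and $B\ge0$ for the Neumann Laplacian, defined by the form $\int_O|\nabla u|^2$ on $H^1(O)$. Modulo gradients, $-u\nabla w=(Bu)\nabla u$. Hence $\cP$ reads
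\begin{equation}\label{abs}
\partial_tv=-\mu Av+\mathbb P\big(\lambda(Bu)\nabla u-\iota(v\cdot\nabla)v\big),\qquad
\partial_tu=\sigma(B)u-B(u^3)-v\cdot\nabla u,
\end{equation}
where $\sigma(\kappa)=\kappa-\kappa^2-\alpha$. Except in Section~2.1, we assume
\begin{enumerate}
\item[(A)] $n\in\{2,3\}$, $\iota\in\{0,1\}$, $\mu>0$, $\lambda>0$ and $0<\alpha<1/4$ are fixed.
\end{enumerate}
Then $\sigma$ has two roots $0<\kappa_-<\kappa_+<1$ and is negative outside $[\kappa_-,\kappa_+]$. We have
\[
\kappa_-+\kappa_+=1,\qquad \sigma'(\kappa_\mp)=\pm\omega,\qquad \omega:=\kappa_+-\kappa_->0 .
\]

\subsection{Energy identities and relaxation}

\begin{definition}
A \emph{global solution} is a weak solution of $\cP$ such that, for every $T>0$, $v\in L^2(0,T;\cV)\cap H^1(0,T;\cV^*)$, $u\in L^2(0,T;H^3)\cap H^1(0,T;(H^1)^*)$ and $w\in L^2(0,T;H^1)$.
\end{definition}

This is the class used in \cite{Kundu}, where existence is discussed for $\iota=0$.

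\begin{theorem}\label{decay}
Let $\Omega$ be a smooth bounded domain and $\mu,\lambda>0$. If $\alpha=0$, then
\[
\mathcal E=\tfrac12\|v\|^2+\lambda\int_\Omega\big(\tfrac12|\nabla u|^2+\tfrac14u^4-\tfrac12u^2\big)\,dx
\]
is nonincreasing along global solutions, and is constant only along stationary ones. If $\alpha\ge1/4$, every global solution tends to $(0,0)$ in $\cH\times H^1(\Omega)$.
\end{theorem}

\begin{proof}
Testing \eqref{Pa}, \eqref{Pb} and \eqref{Pc} with $v$, $\lambda w$ and $\lambda\partial_tu$ gives
\begin{equation}\label{energy}
\mathcal E'+\mu\|\nabla v\|^2+\lambda\|\nabla w\|^2+\alpha\lambda\big(\|\nabla u\|^2+\|u\|_{L^4}^4-\|u\|^2\big)=0,
\end{equation}
which proves the first claim. Testing \eqref{Pb} with $u$ gives
\[
\tfrac12\tfrac{d}{dt}\|u\|^2+\|(B-\tfrac12)u\|^2+(\alpha-\tfrac14)\|u\|^2+3\|u\nabla u\|^2=0 .
\]
Let $\alpha\ge1/4$. Then $\|u\|$ is nonincreasing, and $(B-\frac12)u$ and $u\nabla u$ tend to zero in $L^2$ along a sequence of times tending to infinity. Along this sequence $u$ is bounded in $H^2$. Any weak limit $u_*$ satisfies $\nabla(u_*^2)=0$ and $Bu_*=u_*/2$, so $u_*=0$. Thus $\|u(t)\|\to0$. By \eqref{energy} and Poincar\'e's inequality, $\mathcal E'+c\,\mathcal E\le\alpha\lambda\|u\|^2$ for some $c>0$. Hence $\limsup_{t\to\infty}\mathcal E\le0$, and the second claim follows.
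\end{proof}

\subsection{A reduction that is uniform in the domain}

Our domains will degenerate, so we avoid elliptic regularity constants and use only the inequality
\begin{equation}\label{sob}
\|\chi\|_{L^4(\Omega)}\le M\|\chi\|_{H^1(\Omega)}\qquad\text{for all }\chi\in H^1(\Omega).
\end{equation}
The phase space is $\cX=D(A^{3/8})\times D(B^{4/3})$, with the Hilbert norm built from $\|A^{3/8}v\|$ and $\|(1+B)^{4/3}u\|$.

\begin{lemma}\label{unif}
Let $\Omega$ be a smooth domain that lies in a ball of radius $M$ and satisfies \eqref{sob}. Then $\|u\|_{L^\infty}\le C\|(1+B)^{4/3}u\|$. The nonlinear terms in \eqref{abs} are given by bilinear and trilinear maps from $\cX$ to $\cV^*\times(H^1)^*$ of norm at most $C$. The constant $C$ depends only on $M$ and $\lambda$.
\end{lemma}

\begin{proof}
By \cite[Theorem 2.4.2]{Davies}, \eqref{sob} implies $\|e^{-t(1+B)}\|_{L^2\to L^\infty}\le Ct^{-1}e^{-t/2}$. Integration against $t^{1/3}dt$ gives the first claim. Complex interpolation between $L^2$ and, respectively, $H^1\subset L^4$ and $\cV\subset L^6$ gives
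\[
\|\chi\|_{L^3}\le C\|(1+B)^{1/3}\chi\|,\qquad \|v\|_{L^4}\le C\|A^{3/8}v\| .
\]
The second claim now follows from
\begin{gather*}
\|(Bu_1)\nabla u_2\|_{\cV^*}\le C\|Bu_1\|_{L^3}\|\nabla u_2\|,\qquad
\|(v_1\cdot\nabla)v_2\|_{\cV^*}\le\|v_1\|_{L^4}\|v_2\|_{L^4},\\
\|B(u_1u_2u_3)\|_{(H^1)^*}\le\|\nabla(u_1u_2u_3)\|,\qquad
\|v\cdot\nabla u\|_{(H^1)^*}\le\|v\|\,\|u\|_{L^\infty}.\qedhere
\end{gather*}
\end{proof}

The linear semigroup of \eqref{abs} maps $\cV^*\times(H^1)^*$ into $\cX$ with norm $O(t^{-11/12})$ for $t\le1$. Therefore $\cP$ generates a local semiflow on $\cX$ \cite[Chapter 3]{Henry}.

\begin{definition}
A compact invariant set $\mathcal A$ is \emph{attracting} if there are $C,\gamma>0$ with the following property. Every solution $U$ starting in some neighbourhood of $\mathcal A$ exists for all $t\ge0$, and there is a solution $U^*$ in $\mathcal A$ with
\[
\|U(t)-U^*(t)\|\le Ce^{-\gamma t}\operatorname{dist}(U(0),\mathcal A),
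\]
where distances are taken in the phase space.
\end{definition}

Let $O$ be a bounded open set with $H^1(O)\subset L^4(O)$. Let $E$ be a sum of eigenspaces of $B$, with orthonormal basis $e_1,\dots,e_d$. For $\xi\in\R^d$ put $u_\xi=\sum\xi_ie_i$, and define $V_\xi\in\cV(O)$ by
\[
\mu\int_O\nabla V_\xi:\nabla\zeta=\lambda\int_O(Bu_\xi)\nabla u_\xi\cdot\zeta\qquad\text{for all }\zeta\in\cV(O).
\]
The \emph{cubic map} of $(O,E)$ is the homogeneous cubic polynomial $\cN:\R^d\to\R^d$ given by
\begin{equation}\label{cubic}
\cN(\xi)_i=-\int_Ou_\xi^3\,Be_i-\int_O(V_\xi\cdot\nabla u_\xi)\,e_i .
\end{equation}

\begin{proposition}\label{red}
Assume (A). For a sequence $\delta\downarrow0$, let $\Omega_\delta$ be smooth domains and let $E_\delta$ be $d$-dimensional sums of eigenspaces of $B$, with chosen orthonormal bases. Suppose that:
\begin{enumerate}
\item[(H1)] the hypotheses of Lemma~\ref{unif} hold with a single constant $M$;
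\item[(H2)] the spectrum of $B$ on $E_\delta^\perp$ stays at a fixed positive distance from $[\kappa_-,\kappa_+]$;
\item[(H3)] the matrices $T_\delta$ of $\sigma(B)|_{E_\delta}$ satisfy $T_\delta/\delta\to S$;
\item[(H4)] the cubic maps $\cN_\delta$ converge to $\cN$.
\end{enumerate}
Fix a ball $D\subset\R^d$ and $k\ge1$. For small $\delta$ there are a $C^k$ embedding $j_\delta:D\to\cX$, bounded by $C\delta^{1/2}$, and a vector field $G_\delta$ such that $j_\delta$ maps solutions of $\dot\xi=\delta G_\delta(\xi)$ to solutions of $\cP$ in $\Omega_\delta$. Moreover
\[
G_\delta(\xi)\to S\xi+\cN(\xi)\quad\text{in }C^k(D),
\]
and $j_\delta$ maps attracting sets in the interior of $D$ to attracting sets in $\cX$.
\end{proposition}

\begin{proof}
Write $u=u_\xi+u^\perp$ and $Z=(v,u^\perp)$. Then \eqref{abs} becomes
\[
\dot\xi=T_\delta\xi+g_1(\xi,Z),\qquad \dot Z=\mathcal LZ+g_2(\xi,Z),\qquad \mathcal L=\operatorname{diag}(-\mu A,\sigma(B)).
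\]
By (H1), $A\ge c>0$. By (H2), $\sigma(B)\le-c(1+B)^2$ on $E_\delta^\perp$. The spectral theorem bounds $e^{t\mathcal L}$ by $Ce^{-\gamma t}$ on $\cX$, and by $Ct^{-11/12}e^{-\gamma t}$ from $\cV^*\times(H^1)^*$ to $\cX$. These constants, and those of Lemma~\ref{unif}, do not depend on $\delta$.

We apply the centre manifold theorem \cite[Chapter 6]{Henry}, \cite{VI}. After cutting off $g_1,g_2$ outside a small ball of $\cX$, it gives an invariant graph $Z=h(\xi)$ of class $C^{k+4}$, with $h(0)=0$ and $Dh(0)=0$. Every solution of the cut-off system stays within $Ce^{-\gamma't}\|Z(0)-h(\xi(0))\|$ of a solution on the graph. The function $h$ solves the Lyapunov--Perron equation
\[
h(\xi)=\int_0^\infty e^{s\mathcal L}g_2\big(U_\xi(-s)\big)\,ds,
\]
where $U_\xi$ is the solution on the graph through $(\xi,h(\xi))$. The contraction estimates for this equation and its derivatives involve only the constants listed above and the smallness of $T_\delta$. Hence the cut-off radius and the $C^{k+4}$ bound on $h$ are independent of $\delta$.

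The quadratic part of $g_2(\xi,0)$ is $(\lambda\mathbb P((Bu_\xi)\nabla u_\xi),0)$, and $U_\xi(-s)=(e^{-sT_\delta}\xi,0)$ to first order in $\xi$. The quadratic part of $h$ is therefore $(V_\xi,0)+O(\delta|\xi|^2)$. Substituting it into $g_1$, we find that the vector field on the graph is
\[
T_\delta\xi+\cN_\delta(\xi)+O(\delta|\xi|^3)+\mathcal R(\xi).
\]
Here the third term is a cubic polynomial, and $\mathcal R$ vanishes to fourth order at $0$ and is uniformly bounded in $C^{k+4}$. Put $j_\delta(\xi)=(\delta^{1/2}\xi,h(\delta^{1/2}\xi))$. Since $\delta^{-3/2}\mathcal R(\delta^{1/2}\,\cdot)\to0$ in $C^k(D)$, the field $G_\delta$ converges as stated.

Finally, a solution starting near the image of an attracting set is exponentially close to a solution on the graph, and that solution is exponentially close to one in the set. All three remain in the region where the cut-off is inactive.
\end{proof}

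\section{Realization of arbitrary flows}

\begin{theorem}\label{main}
Assume (A). Let $X$ be a smooth vector field on a compact manifold $\cM$ without boundary, and let $r\ge1$ and $\varepsilon>0$. Then there exist a bounded connected domain $\Omega\subset\R^n$ with $C^\infty$ boundary, a number $\tau>0$, a vector field $\widetilde X$ on $\cM$ with $\|\widetilde X-X\|_{C^r}<\varepsilon$, and a $C^{r+1}$ embedding $j:\cM\to\cX$, such that:
\begin{enumerate}
\item[(i)] if $\dot z=\tau\widetilde X(z)$, then $t\mapsto j(z(t))$ solves $\cP$ in $\Omega$;
\item[(ii)] $j(\cM)$ is attracting in $\cX$;
\item[(iii)] $\|v\|+\|u\|_{L^\infty}<\varepsilon$ on $j(\cM)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Assume (A).
\begin{enumerate}
\item[(i)] In some smooth bounded domain, $\cP$ has an attracting nonconstant periodic orbit. In that domain an open set of solutions fails to converge, and no functional decreases strictly along all nonstationary solutions.
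\item[(ii)] In some smooth bounded domain, $\cP$ has an attracting three-dimensional manifold on which it is a transitive Anosov flow, and so has positive topological entropy.
\end{enumerate}
\end{corollary}

Both statements follow at once from the theorem. For (i), take a nonvanishing field on the circle. For (ii), take the geodesic flow of a compact hyperbolic surface, and recall that transitive Anosov flows form a $C^1$-open set.

We describe containers in the plane. For $O\subset\R^2$ put $\widehat O=O$ if $n=2$, and $\widehat O=O\times(0,1)$ if $n=3$. The Neumann eigenfunctions of $\widehat O$ with eigenvalue below $\pi^2$ are those of $O$, so all spectral computations are planar. Stokes problems and cubic maps are always taken in $\widehat O$.

Capacity means $H^1$-capacity. We use three standard facts \cite[Chapters 5 and 9]{AH}. Sets of finite $(n-2)$-dimensional measure have capacity zero. Compact sets of Hausdorff dimension greater than $n-2$ have positive capacity. A function in $H^1(\R^n)$ belongs to $H^1_0(O)$ if and only if it vanishes quasi-everywhere outside $O$.

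\subsection{Study of the chambers}

Let $L=\pi/\sqrt{\kappa_+}$ and $Q=(-L/2,L/2)^2$. The only Neumann eigenvalue of $Q$ in $[\kappa_-,\kappa_+]$ is $\kappa_+$, with eigenfunctions $\sin(\pi x_1/L)$ and $\sin(\pi x_2/L)$. We call $Q$ the \emph{plain chamber}. Let $\phi$ be $\sin(\pi x_2/L)$ normalized in $L^2(Q)$, and put $Q_s=Q\setminus(\{0\}\times[-s,s])$.

\begin{lemma}\label{chambers}
There are $s\in(0,L/2)$ and a middle-thirds Cantor set $K$, lying on a short horizontal segment in $Q_s$, such that the \emph{slit chambers} $Q^{\rm I}=Q_s$ and $Q^{\rm II}=Q_s\setminus K$ have the following properties.
\begin{enumerate}
\item[(i)] In both chambers, the spectrum in $[\kappa_-,\kappa_+]$ consists of the simple eigenvalues $\kappa_-$ and $\kappa_+$, with the same normalized eigenfunctions $\psi$ and $\phi$. The function $\psi$ is odd in $x_1$, even in $x_2$, smooth up to $\partial Q$, and positive on $\partial Q\cap\{x_1>0\}$.
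\item[(ii)] In the coordinates $u=a\psi+y\phi$, the cubic map is
\begin{equation}\label{Nslit}
\cN^-=-k_1a^3-(\kappa_-m-c)\,ay^2,\qquad \cN^+=-k_2y^3-(\kappa_+m+c)\,a^2y .
\end{equation}
The constants $k_1,k_2,m>0$ are common to both chambers, while $c$ takes values $c^{\rm I}>c^{\rm II}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Step 1: the spectrum of $Q_s$. We decompose by parity. The slit does not affect functions that are even in $x_1$. Their eigenvalues are $0,\kappa_+,4\kappa_+,\dots$, which are the Neumann eigenvalues of the right half of $Q$, and $\kappa_+$ is simple with eigenfunction $\phi$.

Functions odd in $x_1$ correspond to functions on the right half that vanish on $\{0\}\times\{s<|x_2|<L/2\}$. We compare this problem with the Neumann problem by the min--max principle. In the class odd in $x_2$, the first eigenvalue exceeds $\kappa_+$, since $\phi$ violates the constraint. In the class even in $x_2$, the second eigenvalue is at least $4\kappa_+$.

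Let $\nu(s)$ be the first eigenvalue in the last class. The form domains increase with $s$. Each of them is the intersection of the larger ones and, since points have zero capacity, the closure of the union of the smaller ones. So $\nu$ is continuous on $[0,L/2]$, with $\nu(0)=\kappa_+$ and $\nu(L/2)=0$. Choose $s$ with $\nu(s)=\kappa_-$, and let $\psi$ be the ground state that is positive in the right half. Even reflection in the sides of $Q$ and the strong maximum principle give its properties on $\partial Q$.

A compact set $K$ of zero length on a line is removable for $H^1$, because the traces from the two sides agree almost everywhere. Hence $H^1(Q_s\setminus K)=H^1(Q_s)$, and (i) holds for any such $K$.

Step 2: the cubic map. Modulo gradients, $(Bu)\nabla u=\omega\,ay\,\phi\nabla\psi$. Define $W\in\cV$ by $\int\nabla W:\nabla\zeta=\int\phi\nabla\psi\cdot\zeta$ for all $\zeta\in\cV$. Then $V_\xi=(\lambda\omega/\mu)\,ay\,W$. Since $W$ is divergence-free,
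\[
\int(V_\xi\cdot\nabla u)\phi=c\,a^2y,\qquad \int(V_\xi\cdot\nabla u)\psi=-c\,ay^2,\qquad c=\frac{\lambda\omega}{\mu}\|\nabla W\|^2 .
\]
By parity, $\int\psi^3\phi=\int\psi\phi^3=0$. This gives \eqref{Nslit}, with $k_1=\kappa_-\int\psi^4$, $k_2=\kappa_+\int\phi^4$ and $m=3\int\psi^2\phi^2$.

Step 3: the choice of $K$. The curl of $\phi\nabla\psi$ is $-\partial_2\phi\,\partial_1\psi$. It does not vanish identically, since otherwise the odd function $\psi$ would vanish for $|x_2|>s$. So the field $W^{\rm I}$ in $\widehat Q_s$ is nonzero, and it is smooth in the interior. Take a small cube in $\widehat Q_s$ on which $W^{\rm I}$ has no zeros, and place $K$ in its planar projection. The part of $\widehat K$ in this cube has Hausdorff dimension greater than $n-2$, hence positive capacity. Thus $W^{\rm I}\notin\cV(\widehat Q^{\rm II})$. But $W^{\rm II}$ is the orthogonal projection of $W^{\rm I}$ onto that subspace, so $\|\nabla W^{\rm II}\|<\|\nabla W^{\rm I}\|$.
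\end{proof}

\subsection{Study of the network}

Let $\ell_1=(L,3L/4)$ and $\ell_2=(-3L/4,L)$. The translates of $Q$ and of the smaller square
\[
Q_{\rm b}=(L/2,5L/4)\times(-L/2,L/4)
\]
by the lattice $\mathbb Z\ell_1+\mathbb Z\ell_2$ tile the plane; this is the Pythagorean tiling. Two translates of $Q$ that differ by $\ell_1$ or $\ell_2$ share a segment, whose midpoint we call a \emph{contact point}. The contact points of $Q$ are $\pm q_1$ and $\pm q_2$, where $q_i=\ell_i/2$.

Fix $N\ge1$. For $1\le i\le N$ and $0\le j\le N$, place a chamber with centre $i\ell_1+j\ell_2$. For $j=0$ it is a slit chamber, of a type that we may choose, and for $j\ge1$ it is plain. Let $E^\pm$ be the $\kappa_\pm$-eigenspace of the disjoint union of the chambers, and let $E=E^-\oplus E^+$. The cubic map $\cN$ of this union acts chamber by chamber. We write $a_i,y_i$ for the coordinates in the $i$th slit chamber, and $[u]_q$ for the jump of $u$ across a wall at the point $q$.

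\begin{definition}\label{network}
A pair of quadratic forms $H^\pm$ on $E^\pm$ is \emph{admissible} if
\[
H^\pm(u)=\sum_{\text{chambers }C}H_C^\pm(u|_C)+\sum_qg_q[u]_q^2 ,
\]
where the forms $H^\pm_C$ are arbitrary, $q$ runs over the contact points between chambers, and the weights $g_q\ge0$ are the same for both signs. Identifying forms with symmetric matrices, the associated \emph{network} is the vector field
\begin{equation}\label{net}
\dot\xi=S\xi+\cN(\xi),\qquad S=\omega\operatorname{diag}(H^-,-H^+).
\end{equation}
\end{definition}

A compact invariant $C^k$ manifold of a vector field is called \emph{$k$-attracting} if the linearized flow is bounded by $Ce^{\gamma_1|t|}$ on its tangent bundle for $t\in\R$, and by $Ce^{-\gamma_2t}$ on its normal bundle for $t\ge0$, where $\gamma_2>k\gamma_1\ge0$. Such a manifold is attracting. It is also persistent: every $C^k$-close vector field has a $k$-attracting manifold given by a $C^k$-close embedding \cite{Fen71}, \cite[Theorem 4.1]{HPS}.

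\begin{definition}
A class $\cC$ of smooth vector fields on Euclidean spaces is \emph{universal} if, for all $\cM,X,r,\varepsilon$ as in Theorem~\ref{main}, there are $G\in\cC$ and a $C^{r+1}$ embedding $j$ of $\cM$ onto an $(r+1)$-attracting manifold of $G$ with $\|j^*G-X\|_{C^r}<\varepsilon$.
\end{definition}

We shall pass from one class to another by two operations. The first is taking limits in $C^\infty_{\rm loc}$. The second is \emph{reduction}. Suppose that a family of members of $\cC$ has, after smooth changes of variables which may depend on $\epsilon$, the form
\begin{equation}\label{fs}
\dot y=f(y,\zeta,\epsilon),\qquad \epsilon\dot\zeta=g(y,\zeta,\epsilon),
\end{equation}
on any given compact set when $\epsilon>0$ is small. Suppose that $f$ and $g$ are smooth up to $\epsilon=0$, that $g(y,\zeta_0(y),0)=0$ for a smooth map $\zeta_0$, and that the eigenvalues of $D_\zeta g(y,\zeta_0(y),0)$ have negative real parts. The \emph{reduced field} is $f(y,\zeta_0(y),0)$.

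\begin{lemma}\label{inherit}
The polynomial vector fields form a universal class. If every member of a universal class is obtained from $\cC$ by finitely many limits and reductions, then $\cC$ is universal.
\end{lemma}

\begin{proof}
Embed $\cM$ in a Euclidean space, and let $\varpi$ be the nearest-point projection onto it. For large $\gamma$, the manifold $\cM$ is $(r+1)$-attracting for the field $X(\varpi y)-\gamma(y-\varpi y)$. Polynomial approximation and persistence prove the first claim.

Persistence also handles limits. For a reduction we use Fenichel's theorem \cite[Theorem 9.1]{Fen79}. Over any ball and for any $k$, the system \eqref{fs} has, for small $\epsilon$, a locally invariant graph $\zeta_\epsilon$ with $\zeta_\epsilon\to\zeta_0$ in $C^k$. The linearized flow contracts transversally to the graph at a rate at least $c/\epsilon$. A $k$-attracting manifold of the reduced field persists within this graph. The linearized flow on its full normal bundle is block triangular, with one block along the graph and one transversal to it. Both blocks contract at the required rate, so the manifold is $k$-attracting for \eqref{fs}.
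\end{proof}

\begin{proposition}\label{univ}
The networks, with $N$ and the types of the slit chambers arbitrary, form a universal class.
\end{proposition}

\begin{proof}
We obtain every polynomial vector field by limits and reductions, and then apply Lemma~\ref{inherit}. Throughout, $R$ is large and $\epsilon=R^{-2}$.

\medskip\noindent
Step 1: arbitrary symmetric couplings. We first obtain all systems
\begin{equation}\label{C1}
\dot a=S^-a+\cN^-(a,y),\qquad \dot y=S^+y+\cN^+(a,y),\qquad a,y\in\R^N,
\end{equation}
in which $S^+$ is any symmetric matrix and $S^-$ is symmetric and tridiagonal with nonnegative off-diagonal entries.

All elements of $E$ are odd under reflection through the centre of each chamber. The contact point of two consecutive slit chambers therefore contributes $g_q\psi(q_1)^2(a_i+a_{i+1})^2$ to $H^-$, and $\psi(q_1)\ne0$. We choose these weights to produce the off-diagonal entries of $S^-$. Its diagonal is set by the forms $H_C^-$, whatever the other weights are. The chosen weights also add a form in $y$ to $H^+$. It remains to use the plain chambers to produce an arbitrary further form $\mathcal Q(y)=\sum\mathcal Q_{ij}y_iy_j$.

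For $u\in E^+$, let $u_{ij}$ be its restriction to chamber $(i,j)$, in coordinates centred there. Put
\[
z_{ij}=(-1)^j\frac{u_{ij}(q_2)}{\phi(q_2)},\qquad z'_{ij}=(-1)^i\frac{u_{ij}(q_1)}{\phi(q_2)} .
\]
Then $z_{i0}=y_i$, and $(z_{ij},z'_{ij})$ are linear coordinates on each plain chamber. The squared jumps at the remaining contact points are positive multiples of $(z_{ij}-z_{i,j-1})^2$ and $(z'_{ij}-z'_{i-1,j})^2$. Let $Z$ be the component of $u$ on the plain chambers, in orthonormal coordinates, and set
\[
H_\rho(y,Z)=\rho\Big[\sum_{i,j\ge1}(z_{ij}-z_{i,j-1})^2+\sum_{i\ge2,\,j\ge1}(z'_{ij}-z'_{i-1,j})^2+\sum_i(z_{ii}-z'_{ii})^2\Big]+\sum_{i,j\ge1}\mathcal Q_{ij}z_{ij}z'_{ij}.
\]
The bracket vanishes exactly when $z_{ij}=y_i$ and $z'_{ij}=y_j$. Hence $H_\rho(0,\cdot)$ is positive definite for large $\rho$, and $\min_ZH_\rho(y,Z)\to\mathcal Q(y)$ as $\rho\to\infty$.

Fix a large $\rho$ and write $H_\rho=y\cdot D_0y+2Z\cdot D_1y+Z\cdot D_2Z$. The form $H_\rho(y,RZ)$ has the structure required in Definition~\ref{network}, because $(Rz_{i1}-y_i)^2$ equals $R(z_{i1}-y_i)^2$ plus terms belonging to single chambers. We use it in $H^+$ and put $\zeta=RZ$. Then
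\[
\epsilon\dot\zeta=-\omega(D_2\zeta+D_1y)+\epsilon^2\cN(\zeta),
\]
and the contribution to $\dot y$ is $-\omega(D_0y+D_1^T\zeta)$. Reduction gives the matrix $D_0-D_1^TD_2^{-1}D_1$ of the form $\min_ZH_\rho(y,Z)$. Letting $\rho\to\infty$ yields \eqref{C1}.

\medskip\noindent
Step 2: a non-gradient element. Divide the slit chambers into single chambers and consecutive pairs, each pair having types I and II. For a single chamber, take the diagonal entry of $S^-$ to be $-1/\epsilon$. Reduction gives $a_i=0$ and leaves the nonlinearity $-k_2y_i^3$.

For a pair, numbered $1,2$, take the block
\[
\beta I+\epsilon^{-1}\begin{pmatrix}-1&1\\1&-1\end{pmatrix}
\]
in $S^-$. Reduction gives $a_1=a_2=a$. Writing $m_i^\pm=\kappa_\pm m\pm c_i$, with $c_1=c^{\rm I}$ and $c_2=c^{\rm II}$, we get
\[
\dot a=a\big(\beta-k_1a^2-\tfrac12(m_1^-y_1^2+m_2^-y_2^2)\big),\qquad \dot y_i=(S^+y)_i-k_2y_i^3-m_i^+a^2y_i .
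\]
Now take $\beta=k_1R^2$, add $m_i^+R^2$ to the diagonal of $S^+$, and substitute $a=(R^2+\zeta)^{1/2}$. Then
\[
\epsilon\dot\zeta=-(1+\epsilon\zeta)\big(2k_1\zeta+m_1^-y_1^2+m_2^-y_2^2\big).
\]
A second reduction leaves the homogeneous cubic nonlinearity
\[
\Gamma_i(y_1,y_2)=-k_2y_i^3+\frac{m_i^+}{2k_1}\big(m_1^-y_1^2+m_2^-y_2^2\big)y_i,\qquad i=1,2 .
\]
Since $\kappa_-+\kappa_+=1$,
\begin{equation}\label{curl}
\partial_2\Gamma_1-\partial_1\Gamma_2=\frac{m_1^+m_2^--m_2^+m_1^-}{k_1}\,y_1y_2=\frac{m\,(c^{\rm I}-c^{\rm II})}{k_1}\,y_1y_2 .
\end{equation}
By Lemma~\ref{chambers}, the coefficient is positive. After multiplying $y$ by a constant, we may assume $k_2=1$. We have obtained all systems $\dot y=Sy+\mathcal F(y)$, where $S$ is symmetric and $\mathcal F$ is a direct sum of any number of copies of $-y_i^3$ and of $\Gamma$.

\medskip\noindent
Step 3: constant terms. Given a vector $b$, adjoin a single variable $y_0$ with the symmetric coupling
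\[
\dot y=Sy+R^{-1}y_0\,b+\mathcal F(y),\qquad \dot y_0=R^2y_0+R^{-1}b\cdot y-y_0^3 .
\]
With $y_0=R+\zeta/R$, we get $\epsilon\dot\zeta=-2\zeta+O(\epsilon)$ and $\dot y=Sy+(1+\epsilon\zeta)b+\mathcal F(y)$. The reduced field is $Sy+b+\mathcal F(y)$.

\medskip\noindent
Step 4: arbitrary linear couplings. Let $\mathbf 1=(1,1)$ and $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. By \eqref{curl}, $D\Gamma(\mathbf 1)=\Sigma+\gamma J$ with $\Sigma$ symmetric and $\gamma>0$. Let $y\in\R^d$ consist of single variables, and write $y^3$ for the componentwise cube. Given a $2\times d$ matrix $C$, adjoin a pair $Y$ by
\begin{align*}
\dot y&=Sy+b-y^3+RC^T(Y-R\mathbf 1),\\
\dot Y&=\Gamma(Y)-R^3\Gamma(\mathbf 1)-R^2(\Sigma+\gamma I)(Y-R\mathbf 1)+RCy .
\end{align*}
The linear part is symmetric, so this system belongs to the class of Step~3. With $Y=R\mathbf 1+\zeta/R$, the homogeneity of $\Gamma$ gives
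\[
\dot y=Sy+b-y^3+C^T\zeta,\qquad \epsilon\dot\zeta=\gamma(J-I)\zeta+Cy+O(\epsilon),
\]
with a remainder that is polynomial in $(\zeta,\epsilon)$. Reduction adds $(2\gamma)^{-1}C^T(I+J)C$ to $S$. Every antisymmetric matrix is a sum of matrices $C^TJC$. Using several pairs at once, and adjusting $S$, we obtain all systems
\begin{equation}\label{C4}
\dot y=\mathsf Wy+b-y^3,\qquad \mathsf W\text{ an arbitrary matrix}.
\end{equation}

\medskip\noindent
Step 5: polynomial fields. Consider the smallest vector space of functions of $y$ that contains the affine functions and is closed under cubing. It is closed under squaring, since $(t+1)^3-(t-1)^3=6t^2+2$. It is therefore closed under products and contains all polynomials. So, given a polynomial field $P$, there are finitely many affine functions $\Lambda_k$ and an affine map $\Lambda$ such that the recursion $\eta_k=\Lambda_k(y,\eta_1,\dots,\eta_{k-1})^3$ gives $\Lambda(y,\eta)=P(y)+y^3$.

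Introduce variables $z_k,z_k'$, and now let $\eta_k$ stand for the linear expression $(2z_k-z_k')/(6\epsilon)$. The system
\[
\dot y=\Lambda(y,\eta)-y^3,\qquad \dot z_k=\epsilon^{-1}(\Lambda_k-z_k)-z_k^3,\qquad \dot z_k'=\epsilon^{-1}(2\Lambda_k-z_k')-(z_k')^3
\]
has the form \eqref{C4}. In the variables $(z_k,\eta_k)$, its fast part is
\[
\epsilon\dot z_k=\Lambda_k-z_k-\epsilon z_k^3,\qquad \epsilon\dot\eta_k=-\eta_k+\tfrac16\big((2z_k-6\epsilon\eta_k)^3-2z_k^3\big).
\]
At $\epsilon=0$, the equilibrium is $z_k=\Lambda_k$, $\eta_k=\Lambda_k^3$. In the order $z_1,\eta_1,z_2,\eta_2,\dots$, the Jacobian is triangular with $-1$ on the diagonal. The reduced field is $P$.
\end{proof}

\subsection{Construction of the container}

For every chamber, with centre $o$, add the two \emph{buffers} $o+Q_{\rm b}$ and $o+\ell_2+Q_{\rm b}$. Let $O_0$ be the disjoint union of all chambers and buffers. The first positive eigenvalue of a buffer is $16\kappa_+/9$. Hence the buffers change neither $E^\pm$ nor $\cN$, and elements of $E$ vanish on them.

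Let $\mathcal O$ be the set consisting of the contact points between chambers and, for every chamber, the four points
\begin{equation}\label{points}
o+(L/2,0),\qquad o+(L/2,\pm L/6),\qquad o+(0,L/2).
\end{equation}
Each of these four lies inside a wall shared with a buffer.

\begin{lemma}\label{cone}
Every admissible pair can be written as
\begin{equation}\label{Hform}
H^\pm(u)=\sum_{q\in\mathcal O}g_q[u]_q^2-t\kappa_\pm\|u\|^2\qquad\text{with }g_q\ge0,\ t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
On a slit chamber, the first and last points of \eqref{points} give positive multiples of $a^2$ and of $y^2$, respectively. On a plain chamber, with $u=b_1\sin(\pi x_1/L)+b_2\sin(\pi x_2/L)$, the four points give $b_1^2$, $(b_1\pm b_2/2)^2$ and $b_2^2$. For large $t$, every form $H_C^\pm+t\kappa_\pm\|\cdot\|^2$ is a nonnegative combination of these.
\end{proof}

We shall use the following observation twice. Extend all functions, and their gradients, by zero. Let $O_\nu$ and $O$ be uniformly bounded open subsets of $\R^n$, each with a sum of eigenspaces and an orthonormal basis of it. Suppose that:
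\begin{enumerate}
\item[(a)] $e_i^\nu\to e_i$ in $L^4$, $\nabla e_i^\nu\to\nabla e_i$ in $L^2$, and the matrices of $B$ in these bases converge;
\item[(b)] every compact subset of $O$ lies in $O_\nu$ for large $\nu$;
\item[(c)] weak $H^1$ limits of elements of $\cV(O_\nu)$ belong to $\cV(O)$.
\end{enumerate}
Then the cubic maps converge. Indeed, by (a) the forces $(Bu_\xi)\nabla u_\xi$ converge in $L^{4/3}$. By (b) and (c), the fields $V_\xi$ converge weakly in $H^1$, and so strongly in $L^4$. This is enough to pass to the limit in \eqref{cubic}.

We now open the walls. Fix weights $g_q>0$ for $q\in\mathcal O$. Fix $\rho>0$ so small that the discs $D(q,\rho)$ are disjoint and each meets the complement of $O_0$ only in a diameter. Define the connected open set
\[
O_\delta=O_0\cup\bigcup_{q\in\mathcal O}D(q,r_q),\qquad r_q=\rho\exp\Big(-\frac{\pi}{2g_q\delta}\Big).
\]
The logarithmic law for a small opening is classical. We include a proof of the matrix form that we need.

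\begin{lemma}\label{open}
The sets $\widehat O_\delta$ satisfy $\|\chi\|_{L^6}\le C\|\chi\|_{H^1}$ uniformly in $\delta$. For small $\delta$ they have sums of eigenspaces $E_\delta^\pm$, with orthonormal bases converging to given bases of $E^\pm$, such that $E_\delta=E_\delta^-\oplus E_\delta^+$ satisfies (H2) and (H4). The matrix of $\delta^{-1}(B-\kappa_\pm)$ on $E_\delta^\pm$ converges to that of the form $\sum_qg_q[u]_q^2$ on $E^\pm$.
\end{lemma}

\begin{proof}
Step 1: convergence of the spectrum. Up to a null set, each $\widehat O_\delta$ is the union of the same finite family of open boxes contained in $\widehat O_0$. Adding the Sobolev inequalities of these boxes proves the first claim.

The spaces $H^1(O_\delta)$ are closed subspaces of $H^1(O_0)$, and they increase as $\delta\downarrow0$. Their union contains all elements that vanish near $\mathcal O$, so it is dense. By the min--max principle, every eigenvalue of $O_\delta$ converges to the corresponding eigenvalue of $O_0$. This defines $E_\delta^\pm$ and proves (H2).

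\medskip\noindent
Step 2: approximate eigenfunctions. Fix $\kappa=\kappa_\pm$ and put $\mathfrak b(e,\chi)=\int(\nabla e\cdot\nabla\chi-\kappa e\chi)$. For $e\in E^\pm$ we have $\mathfrak b(e,\cdot)=0$ on $H^1(O_0)$. Let
\[
\vartheta_q(x)=\min\Big\{1,\frac{2g_q\delta}{\pi}\log_+\frac{\rho}{|x-q|}\Big\},
\]
which equals $1$ on $D(q,r_q)$. Let $e_q$ be the odd part of $e$ under reflection in the wall through $q$, and set
\[
\mathcal Ze=\sum_q\vartheta_qe_q,\qquad \tilde e=e-\mathcal Ze .
\]
In $D(q,r_q)$, the function $\tilde e$ is the even part of $e$. Hence $\tilde e\in H^1(O_\delta)$.

On the two half-discs, $e_q$ is Lipschitz and takes the values $\pm\frac12[e]_q$ at $q$. Since $\|\vartheta_q\|=O(\delta)$ and $|x-q|\,|\nabla\vartheta_q|=O(\delta)$, we have
\begin{equation}\label{corr}
\|\vartheta_qe_q\|=O(\delta),\qquad \nabla(\vartheta_qe_q)=\pm\tfrac12[e]_q\nabla\vartheta_q+O_{L^2}(\delta).
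\end{equation}
Also $\|\nabla\vartheta_q\|^2=4g_q\delta$. Therefore
\begin{equation}\label{ritz}
\mathfrak b(\tilde e,\tilde e')=\mathfrak b(\mathcal Ze,\mathcal Ze')=\delta\sum_qg_q[e]_q[e']_q+O(\delta^{3/2}).
\end{equation}

Let $\chi\in H^1(O_\delta)$, and let $\langle\chi\rangle_s^\pm$ be its means over the two half-circles of radius $s$ about $q$. The integral of $\nabla\vartheta_q\cdot\nabla\chi$ over a half-disc is $2g_q\delta\,(\langle\chi\rangle^\pm_{r_q}-\langle\chi\rangle^\pm_\rho)$. The outer means are $O(\|\chi\|_{H^1})$. Since $\chi\in H^1(D(q,r_q))$, the scale-invariant trace and Poincar\'e inequalities give
\[
|\langle\chi\rangle^+_{r_q}-\langle\chi\rangle^-_{r_q}|\le C\|\nabla\chi\| .
\]
Together with \eqref{corr}, this yields
\begin{equation}\label{res}
|\mathfrak b(\tilde e,\chi)|=|\mathfrak b(\mathcal Ze,\chi)|\le C\delta\|\chi\|_{H^1}.
\end{equation}

\medskip\noindent
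Step 3: the matrix of $B$. Let $\Pi$ be the orthogonal projection onto $E_\delta^\pm$. All other eigenvalues $\kappa'$ satisfy $|\kappa'-\kappa|\ge c(1+\kappa')$. Hence \eqref{res} implies $\|\tilde e-\Pi\tilde e\|_{H^1}=O(\delta)$, and
\[
\mathfrak b(\Pi\tilde e,\Pi\tilde e')=\mathfrak b(\tilde e,\tilde e')+O(\delta^2).
\]
For an orthonormal basis $(e_i)$ of $E^\pm$, the functions $\Pi\tilde e_i$ converge to $e_i$ in $H^1(O_0)$, and their Gram matrix is $I+O(\delta)$. We orthonormalize them. The limit of the matrix of $B$ then follows from \eqref{ritz}.

\medskip\noindent
Step 4: the cubic map. Conditions (a) and (b) hold, so it remains to check (c). A weak limit $V$ is divergence-free and belongs to $H_0^1(\widehat O_\delta)^n$ for every $\delta$. The intersection of the sets $\widehat O_\delta$ differs from $\widehat O_0$ by a set of zero capacity. Thus $V\in H^1_0(\widehat O_0)^n$.

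Let $F\in H^{-1}(\widehat O_0)^n$ annihilate $\cV(\widehat O_0)$. By de Rham's theorem, $F=\nabla p$ with $p\in L^2_{\rm loc}$. Moreover $p$ is square integrable on each of the boxes of Step~1 \cite[Propositions I.1.1 and I.1.2]{Temam}. So $p\in L^2(\widehat O_0)$ and $\langle F,V\rangle=0$. By the Hahn--Banach theorem, $V\in\cV(\widehat O_0)$.
\end{proof}

The last lemma thickens the walls and rounds the corners.

\begin{lemma}\label{smooth}
Fix a small $\delta$. There are smooth connected domains $\Omega_\nu\subset\widehat O_\delta$ with the following properties as $\nu\to\infty$. Each Neumann eigenvalue converges to that of $\widehat O_\delta$. In suitable orthonormal bases of the spaces corresponding to $E_\delta$, the matrices of $B$ and the cubic maps converge to those of $\widehat O_\delta$. The upper limit of the best constants in \eqref{sob} is at most the best constant of $\widehat O_\delta$.
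\end{lemma}

\begin{proof}
Step 1. Call $O_\nu\subset O$ a \emph{good exhaustion} if (b) holds and $O$ and all $O_\nu$ satisfy the $H^1\subset L^6$ inequality with a common constant. We claim that all the stated convergence properties hold along a subsequence of any good exhaustion.

Let $\chi_\nu$ be bounded in $H^1(O_\nu)$. By the local Rellich theorem and the $L^6$ bound, a subsequence converges strongly in $L^4$ to some $\chi\in H^1(O)$, and the gradients converge weakly in $L^2$. This proves the claim on the Sobolev constants. By the min--max principle, it also bounds the lower limit of each eigenvalue from below. Restricting functions from $O$ to $O_\nu$ gives the matching upper bound.

Along a subsequence, orthonormal eigenfunctions converge to orthonormal eigenfunctions of $O$. Their gradients converge strongly, because their norms converge. After a fixed orthogonal change of basis, (a) holds. Condition (c) holds because $\cV(O_\nu)\subset\cV(O)$. This proves the claim.

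\medskip\noindent
Step 2. We use three successive good exhaustions and a diagonal argument. The first two are planar, and are multiplied by $(0,1)$ if $n=3$.

First replace each Cantor set by the $\nu$th stage of its construction. Up to null sets, the resulting domains are unions of one fixed finite family of rectangles, so this exhaustion is good.

Each resulting domain $O$ is a union of faces, edges and vertices of a finite rectangular grid. It is therefore the union of the finitely many open grid rectangles that it contains. For the second exhaustion put
\[
O_\nu=\{x:\ x+[-1/\nu,1/\nu]^2\subset O\}.
\]
For large $\nu$, this is the union of the same rectangles, each shrunk by $1/\nu$ on every side. So $O_\nu$ is connected and the exhaustion is good. Opposite-facing edges of $O_\nu$ lie on different lines, so $O_\nu$ has neither slits nor corners that touch. Hence $\widehat O_\nu$ is a Lipschitz domain.

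Finally, a bounded Lipschitz domain is exhausted by $C^\infty$ domains with uniformly Lipschitz boundaries \cite[Theorem 1.12]{Ver}. These have a common Sobolev constant, so the third exhaustion is good as well.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

By Proposition~\ref{univ}, there is a network \eqref{net} with an $(r+1)$-attracting copy of $\cM$, on which the induced field is within $\varepsilon/2$ of $X$ in $C^r$. Write its forms as in \eqref{Hform}. By persistence, we may assume that all the weights $g_q$ are positive.

Take a sequence $\delta\downarrow0$ and form the sets $\widehat O_\delta$ of Lemma~\ref{open}. By Lemma~\ref{smooth}, replace each of them by a smooth connected domain. We do this so that (H1) and (H2) hold, and so that the matrix of $B$ and the cubic map change by at most $\delta^2$. Let $\Omega_\delta$ be this domain dilated by the factor $(1+t\delta)^{1/2}$, with $t$ as in \eqref{Hform}.

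The dilation divides $B$ by $1+t\delta$, and it multiplies each of the two terms in \eqref{cubic} by a factor tending to $1$. Thus (H1), (H2) and (H4) hold for $\Omega_\delta$, and the matrix of $B$ on $E_\delta$ is
\[
\operatorname{diag}\big(\kappa_-I+\delta H^-,\ \kappa_+I+\delta H^+\big)+o(\delta).
\]
Since $\sigma(\kappa_\pm)=0$ and $\sigma'(\kappa_\mp)=\pm\omega$, (H3) holds with the matrix $S$ of \eqref{net}.

Apply Proposition~\ref{red} with $k=r+1$ and a ball containing the copy of $\cM$ in its interior. For small $\delta$, persistence gives a $C^{r+1}$ embedding $j'$ of $\cM$ onto an $(r+1)$-attracting manifold of $G_\delta$, with $\|(j')^*G_\delta-X\|_{C^r}<\varepsilon$. Set
\[
\Omega=\Omega_\delta,\qquad \tau=\delta,\qquad j=j_\delta\circ j',\qquad \widetilde X=(j')^*G_\delta .
\]
Assertions (i) and (ii) follow from Proposition~\ref{red}. Assertion (iii) follows, for small $\delta$, from the bound $C\delta^{1/2}$ on $j_\delta$ and Lemma~\ref{unif}. \qed

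\section*{Future scope}

The domains constructed here are multiply connected and depend on the flow to be realized. It remains open whether chaotic attractors occur in convex containers, and whether they occur for every $(\mu,\lambda,\alpha)$ satisfying (A) in large periodically perforated ones. For the control problem of \cite{Kundu}, Corollary~\ref{cor} shows that a long-horizon theory for general domains cannot assume that the uncontrolled mixture approaches an equilibrium. It would be interesting to determine the least control effort that suppresses these self-sustained motions.

\end{document}
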